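# Exact Answers from DAGs That Are Not $\mathcal I$-maps: A Complete Criterion for Causal Bayesian Networks under Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioning a causal Bayesian network (BN) on some of its variables usually destroys its factorization. An $\mathcal I$-map of the conditional model repairs all probability queries at once, but a user often needs only a few. We ask which queries are still answered exactly by a directed acyclic graph (DAG) that is not an $\mathcal I$-map. We give a necessary and sufficient graphical criterion for every true DAG, conditioning set, working DAG and conditional or interventional query. It can be checked in polynomial time. The criterion rests on a normal form that is a complete invariant: two working DAGs give the same answer to a query, for all finite state spaces and all positive parameters, if and only if their normal forms coincide. For the induced subgraph, which ignores the conditioning altogether, the criterion reduces to a sweep of separation tests in reverse topological order. Examples show that adding only some edges of a minimal filling edge set can spoil an exact answer, and that the validity of a causal query on a minimal $\mathcal I$-map can depend on the topological order.

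**Keywords:** causal Bayesian network, conditioning, misspecification, normal form, selection bias

## 1. Introduction

A BN on a DAG $\vec G=(V,\vec E)$ represents a distribution as a product of local tables,
$$P(x_V)=\prod_{v\in V}p_v,\qquad p_v=P(x_v\mid x_{\mathbf{pa}(v)}).$$
Suppose that data are collected only where $X_C=x_C$, and let $R=V\setminus C$. The data then follow $P^C=P(\,\cdot\mid x_C)$. An analyst who fits a *working DAG* $\vec H$ on $R$ obtains, in the large-sample limit,
$$P_{\vec H}(x_R)=\prod_{v\in R}P^C(x_v\mid x_{\mathbf{pa}_{\vec H}(v)}).\tag{1}$$

**Motivations.** Xie, Guo and Sun (2025) compare two choices of $\vec H$. Their C-Method uses a minimal $\mathcal I$-map $\vec G_R^\alpha$, which adds a minimal filling edge set to the induced subgraph $\vec G_R$ along a topological order $\alpha$. Their IC-Method uses $\vec G_R$ itself. They show that $\vec G_R$ reproduces all of $P^C$ exactly when there is no $C$-configuration, and they observe large errors otherwise.

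This leaves a finer question. *Given one query, does a working DAG with missing or misplaced edges still answer it exactly?* The answer tells us which filling edges a query can do without, and which conclusions survive in an analysis that overlooked the selection.

**Solution via a Normal Form.** Each marginal probability in (1) is a product of connected pieces of the true network, which we call atoms. We cancel equal atoms and sum out every non-query variable that occurs in no denominator. These steps are plainly valid. Our main result is that nothing else can happen: once they are exhausted, different expressions represent different functions.

**Illustrative Example.** Exactness is not determined by whether selection affects the query.

**Example 1** *The ASIA network has the edges asia → tub → either, smoke → lung → either, smoke → bronc, either → xray and either → dysp ← bronc. Let $C=\{xray,dysp\}$. The IC-Method gives the exact distribution of lung, although selection changes that distribution. It does not give the exact distribution of smoke given lung and bronc, although selection leaves that distribution unchanged. Both claims follow from Theorem 11.*

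**Our Contributions.**

- We construct a normal form for the answer of a working DAG to a query (Section 3).
- We prove that the normal form is a complete invariant, and obtain a test of exactness that runs in time $O(|V|^2(|V|+|\vec E|))$ (Section 4).
- We characterize the probability queries that the IC-Method answers exactly by separation tests alone (Section 5).

**Related Works.** Spiegler (2016) uses the product (1) to model agents with wrong causal beliefs. For unrestricted true distributions, Spiegler (2020) shows that all one-variable marginals are preserved exactly when the working DAG has no v-structure. Estimate collapsibility compares a DAG with its induced subgraphs (Kim and Kim, 2006; Deng et al., 2026).

Complete criteria are known for the validity of an adjustment formula (Shpitser et al., 2010) and for the equality of two adjustments over non-descendants of the treatment (Pearl and Paz, 2010). Peters and Bühlmann (2015) assess a wrong DAG through the adjustment sets it suggests. Adjustment formulas are the answers of very special working DAGs, so Theorem 9 covers these questions as special cases.

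For more general formulas, the simplification procedures of Tikka and Karvanen (2017) and Lodato et al. (2026) are complete relative to their own rewriting operations. Freni et al. (2026) formalize the verification of nested formulas and give a falsifier that is almost surely correct within a parametric family. Our class of formulas is narrower than theirs. On this class our test is deterministic, polynomial and nonparametrically complete, and it allows selection and conditional queries.

Several ingredients have precedents. Atoms are related to the c-components of Tian and Pearl (2002), their signed counts to standard imsets (Studený, 2005), and diagrams with repeated tables to inflations (Wolfe et al., 2019). Barren node removal is due to Shachter (1986). Lemma 13 is a variant of the linear independence of homomorphism counts (Lovász, 2012). The new step is the treatment of sums that contain denominators.

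**A Remark on the Prerequisite.** The DAG $\vec G$ is given, and exactness is required for all finite state spaces. Hidden variables are covered by leaving them isolated in $\vec H$.

Section 2 fixes the notation, Sections 3–5 state the results, Section 6 gives examples and Section 7 concludes. Proofs are in the appendices.

## 2. Bayesian Network, Working DAG and Query

We write $\mathbf{pa}(v)$ for the parents of $v$ and $\mathbf{fa}(v)=\mathbf{pa}(v)\cup\{v\}$. The set $\mathbf{An}(S)$ consists of $S$ and its ancestors. Without a subscript, these refer to $\vec G$. Every variable has a finite state space $\mathcal X_v$ with at least two elements, and $\mathcal P(\vec G)$ is the set of strictly positive distributions that factorize according to $\vec G$.

The value $x_C$ is fixed, so only the table entries at $x_C$ matter. We may therefore delete all edges out of $C$, and we assume that this has been done (Armen and Evans, 2018, Lemma 3; Xie et al., 2025, Theorem 26).

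**Definition 1 (Query and answer)** *A query $(A\mid B;D)$ consists of disjoint sets $A,B,D\subseteq R$. Its true answer is $P(x_A\mid do(x_D),x_B,x_C)$. The answer of a DAG $\vec H$ on $R$ is the conditional distribution of $x_A$ given $x_B$ under*
$$\prod_{v\in R\setminus D}P^C(x_v\mid x_{\mathbf{pa}_{\vec H}(v)}).$$
*When $D=\emptyset$ we write $(A\mid B)$.*

**Definition 2 (Exactness and agreement)** *The DAG $\vec H$ is exact for a query if its answer equals the true answer for all state spaces and all $P\in\mathcal P(\vec G)$. Two DAGs agree on a query if their answers are equal for all state spaces and all $P\in\mathcal P(\vec G)$.*

Thus $\vec H$ is exact precisely when its plug-in estimator, computed from the selected data, is always consistent.

Section 5 uses three standard facts. A distribution that factorizes over the cliques of an undirected graph satisfies all its separations. A set $S$ d-separates $S_1$ from $S_2$ if and only if it separates them in the moral graph of $\mathbf{An}(S\cup S_1\cup S_2)$ (Lauritzen, 1996). For any fixed state spaces, the conditional independencies of almost every $P\in\mathcal P(\vec G)$ are exactly the d-separations (Meek, 1995).

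## 3. Normal Form of a Query

### 3.1 Diagrams and Atoms

A product of marginals may contain several copies of a table. Diagrams record how these copies are connected.

**Definition 3 (Diagram)** *A diagram has finitely many nodes, each with a type in $R$, and finitely many boxes, each with a type in $V$. A box of type $t$ is attached to one node of each type in $\mathbf{fa}(t)\setminus C$ and to no other node. If $t\in R$, its node of type $t$ is its head. Every node is attached to some box and is either free or bound. There is at most one free node of each type.*

We identify diagrams that are isomorphic by a map preserving types, attachments and the free nodes. We say that $u$ is *free in* $\Gamma$ if $\Gamma$ has a free node of type $u$. To compute the *value* $[\Gamma](x)$, give the free node of type $u$ the state $x_u$, multiply the tables $p_t$ of all boxes, and sum over the states of the bound nodes.

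The *product* of diagrams is their disjoint union with free nodes of equal type identified. Values multiply under this product. Two boxes lie in the same *component* if they are linked by a chain of shared bound nodes. Every diagram is uniquely a product of connected diagrams.

A bound node is *barren* if it is attached to only one box and is the head of that box.

**Definition 4 (Atom)** *An atom is a nonempty connected diagram with no barren node, in which every bound node is the head of exactly one box.*

Suppose that every bound node of $\Gamma$ is the head of exactly one box. Repeatedly delete barren nodes with their boxes, discard unattached free nodes, and split the rest into components. This gives a multiset $\mathrm{at}(\Gamma)$ of atoms. Their values have product $[\Gamma]$, because $\sum_{x_v}p_v=1$.

For disjoint $S,D\subseteq R$, take one node for each vertex of $R$ and one box for each vertex of $V\setminus D$. Declare the nodes in $S\cup D$ free, and discard those that are unattached. Let $\mathrm{at}_D(S)$ be the multiset of atoms of this diagram, and put $\mathrm{at}(S)=\mathrm{at}_\emptyset(S)$. Then
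$$P(x_S,x_C\mid do(x_D))=\prod_{f\in\mathrm{at}_D(S)}[f](x).\tag{2}$$

### 3.2 Expressions

**Definition 5 (Expression)** *An expression $\Phi=(W,m)$ consists of a summed set $W\subseteq R$ and a finitely supported integer function $m$ on atoms. Its value is*
$$[\Phi]=\sum_{x_W}\prod_f[f]^{m(f)}.$$
*It is reduced if every $w\in W$ is free in some atom $f$ with $m(f)<0$.*

We regard multisets as integer functions. For a query $(A\mid B;D)$, define
$$\Phi_{\vec H}=\Big(R\setminus(A\cup B\cup D),\ \sum_{v\in R\setminus D}\big\{\mathrm{at}(\mathbf{fa}_{\vec H}(v))-\mathrm{at}(\mathbf{pa}_{\vec H}(v))\big\}\Big),$$
$$\Phi_{\rm true}=\big(\emptyset,\ \mathrm{at}_D(A\cup B)\big).$$
By (2), normalizing their values over $x_A$ gives the answer of $\vec H$ and the true answer.

In a reduced expression, link two atoms with nonzero exponents if some $w\in W$ is free in both. Each connected class is a *block*. A block is itself a reduced expression: it keeps its exponents and sums over the vertices of $W$ that are free in its atoms. Distinct blocks have disjoint summed sets, and $[\Phi]$ is the product of their values. A block with an empty summed set is a power of one atom.

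**Definition 6 (Normal form)** *Let $\Phi$ be a reduced expression with $W\cap A=\emptyset$. Its normal form relative to $A$ is the set of its blocks that contain an atom in which a vertex of $A$ is free.*

The other blocks do not depend on $x_A$ and disappear on normalization.

### 3.3 Atom Elimination Algorithm

Let $h_w(f)$ be the number of boxes of $f$ whose head is the free node of type $w$. An expression is *balanced* if $\sum_f m(f)h_w(f)=1$ for every $w\in W$.

**Algorithm 1** Atom elimination

*Input:* a balanced expression $(W,m)$ and a set $A$ disjoint from $W$.

1. While some $w\in W$ is free in no atom of negative exponent:
   - (a) remove from $m$ all atoms in which $w$ is free, and form their product $\Gamma$, with multiplicities;
   - (b) make the free node of type $w$ in $\Gamma$ bound, add $\mathrm{at}(\Gamma)$ to $m$, and delete $w$ from $W$.
2. Return the normal form of $(W,m)$ relative to $A$.

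**Proposition 7** *Step 1 is well defined, preserves the value and ends with a reduced expression. The expression $\Phi_{\vec H}$ is balanced, and on it the algorithm takes time $O(|V|^2(|V|+|\vec E|))$.*

We write $\mathrm{NF}(\vec H)$ for the output on $\Phi_{\vec H}$, and $\mathrm{NF}_{\rm true}$ for the normal form of $\Phi_{\rm true}$.

## 4. Characterization of Exactness by Normal Form

The algorithm may stop while some sums remain. The next theorem shows that these sums conceal no further identity.

**Theorem 8 (Uniqueness)** *Let $\Phi_1,\Phi_2$ be reduced expressions whose summed sets avoid $A$, and suppose that their normal forms relative to $A$ differ. There is an integer $q_0$ such that, if every variable in $R$ has at least $q_0$ states, then $[\Phi_1]/[\Phi_2]$ depends on $x_A$ for almost every $P\in\mathcal P(\vec G)$.*

In particular, $\mathrm{NF}(\vec H)$ does not depend on the order of elimination. We can now state the main result.

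**Theorem 9 (Complete criterion)** *Fix $\vec G$, $C$ and a query $(A\mid B;D)$. Let $\vec H,\vec H'$ be any DAGs on $R$.*

*(a) $\vec H$ is exact if and only if $\mathrm{NF}(\vec H)=\mathrm{NF}_{\rm true}$. This can be decided in time $O(|V|^2(|V|+|\vec E|))$.*

*(b) $\vec H$ and $\vec H'$ agree if and only if $\mathrm{NF}(\vec H)=\mathrm{NF}(\vec H')$.*

*If the normal forms in (a) or (b) differ, then for all sufficiently large state spaces the answers differ for almost every $P$.*

**Remark 10** *Apply (b) with a complete true DAG on $R$ and no conditioning. It then decides whether two working DAGs give the same plug-in estimate on every data set with positive cell counts. In particular, it decides whether two topological orders always give the same C-Method estimate of a query. Part (b) may require isomorphism tests between atoms with repeated types, so we claim polynomial time only for (a).*

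## 5. Exact Queries of the Induced Subgraph

We now take $\vec H=\vec G_R$ and $D=\emptyset$. Let $R_0=\mathbf{An}(C)\setminus C$. Let $U$ be the moral graph of $\mathbf{An}(C)$ with the vertices of $C$ deleted. For $K\subseteq R_0$, let $\partial K$ be the set of vertices outside $K$ that have a $U$-neighbor in $K$.

The query is first moved to $R_0$. Let $M$ be the moral graph of $\mathbf{An}(A\cup B\cup C)$ with $C$ deleted, and let $\Omega$ be the union of the components of $M-B$ that meet $A$. Put
$$Y=\mathbf{An}(A\cup B)\setminus R_0,\qquad A_0=\Omega\cap R_0\cap\Big(A\cup\bigcup_{y\in Y}\mathbf{fa}(y)\Big).$$

**Algorithm 2** Reverse order sweep

*Input:* $\vec G$, any topological order $\alpha$, the set $C$ and a query $(A\mid B)$.

1. For each component $K$ of $U-B$ that meets $A_0$, set $Z=(A_0\cap K)\cup\partial K$ and repeat the following while $Z\cap K\ne\emptyset$:
   - (a) let $v$ be the last vertex of $Z$ in the order $\alpha$;
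   - (b) reject if $\mathbf{pa}(v)$ does not separate $v$ from $Z\setminus\mathbf{fa}(v)$ in $U$;
   - (c) replace $Z$ by $(Z\cup\mathbf{pa}(v))\setminus\{v\}$.
2. Accept.

**Theorem 11** *The induced subgraph $\vec G_R$ is exact for $(A\mid B)$ if and only if Algorithm 2 accepts.*

Xie et al. (2025, Definition 32) call $v$ *covered* if every vertex of $\mathbf{An}(v)$ has pairwise adjacent parents. The following counterpart of Spiegler's condition gives this notion a meaning for single queries.

**Corollary 12** *For $v\in R_0$, the IC-Method is exact for $P^C(x_v)$ if and only if $v$ is covered in $\vec G_R$.*

## 6. Worked Examples

In Example 1, *lung* is covered, so its distribution is exact. For the second query, $K=\{smoke\}$ and $\partial K=\{lung,bronc\}$. The path *bronc – either – lung* in $U$ avoids *smoke*, so the first test rejects.

Below, $[T]_J$ denotes the atom with value $\sum_{x_J}\prod_{t\in T}p_t$. We omit atoms without free nodes.

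**Example 2 (Partial filling can do harm)** Let $\vec G$ be $a\to c\to e\leftarrow d\leftarrow b$ and $C=\{e\}$. For the alphabetical order, the minimal filling edge set is $\{c\to d,\ b\to c,\ a\to b\}$. Consider the query $P^C(x_d)$. Its true normal form is $[bd]_b\,[ace]_{ac}$, and $\vec G_R$ is exact because $d$ is covered.

Now add only the filling edge $c\to d$. After $a$ is eliminated, the expression is
$$\sum_{x_b,x_c}\frac{[ac]_a\,[bde]_{bd}\,[acde]_{acd}\;p_b\,p_d\,p_e}{[de]_d}.$$
Both $b$ and $c$ are free in the denominator, so the expression is reduced. The summed block contains $p_d$, and hence the answer is no longer exact.

**Example 3 (Causal queries depend on the order)** In the same network, consider $P(x_d\mid do(x_c),x_e)$. Its true normal form is $[bd]_b\,p_e$. The minimal $\mathcal I$-map for the order $a,b,c,d$ gives the reduced expression
$$\sum_{x_b}\frac{[acde]_{acd}\;p_b\,p_d\,p_e}{[de]_d},$$
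so it is not exact. The order $a,c,b,d$ has filling edges $c\to b$ and $c\to d$. It gives $[bd]_b\,p_e/[bde]_{bd}$, whose normal form is the true one. Both DAGs keep every causal edge, but only the second recovers this effect from the selected observational data.

**Example 4 (Binary variables do not suffice for agreement)** Let $\vec G$ have a root $u$ with children $a,b,s,t$, and let $C=\emptyset$. Compare the working chains $b\to s\to t\to a$ and $b\to t\to s\to a$, with $u$ isolated, on the query $(a\mid b)$.

Suppose that all variables are binary, and let $r_i$ be the correlation of $X_i$ with $X_u$. Correlations multiply along binary Markov chains. Both working chains therefore give $X_a,X_b$ their true marginals and the correlation $r_ar_s^2r_t^2r_b$, so their answers are equal. However, their reduced expressions are
$$\sum_{x_s,x_t}\frac{[ubs]_u[ust]_u[uta]_u}{[us]_u[ut]_u}\qquad\text{and}\qquad\sum_{x_s,x_t}\frac{[ubt]_u[ust]_u[usa]_u}{[us]_u[ut]_u}.$$
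By Theorem 9, the answers differ on larger state spaces.

## 7. Discussion and Future Work

Being an $\mathcal I$-map is the condition for exactness of the single query $(R\mid\emptyset)$. Theorem 9 gives the corresponding condition for every query, and Theorem 11 makes it explicit for the induced subgraph.

A positive verdict holds for every state space. A negative verdict is proved only for sufficiently large ones, and the threshold from our proof is very large. Example 4 shows that binary variables are not enough for Theorem 9(b). We do not know whether they are enough for Theorem 9(a). It would also be useful to find a smallest subset of filling edges that makes a given query exact. By Example 2, the admissible subsets are not closed under adding edges.

## Appendix A. Symbol List

| Symbol | Meaning | Section |
|---|---|---|
| $(A\mid B;D)$ | query with target $A$, evidence $B$ and intervention set $D$ | 2 |
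| $[\Gamma]$, $[\Phi]$ | value of a diagram or expression | 3.1, 3.2 |
| $\mathrm{at}(S)$ | atoms of $P(x_S,x_C)$ | 3.1 |
| $\mathrm{NF}(\vec H)$ | normal form of the answer of $\vec H$ | 3.3 |
| $R_0$, $U$ | ancestors of $C$ and their undirected graph after conditioning | 5 |

## Appendix B. Proof of Claims in Section 3

### B.1 Proof of Proposition 7

**Proof.** The sum of $h_w$ over $\mathrm{at}(S)$ is $1$ if $w\in S$ and $0$ otherwise. So in $\Phi_{\vec H}$ the term for $v$ contributes $1$ if $v=w$ and $0$ otherwise. Hence $\Phi_{\vec H}$ is balanced.

When $w$ is eliminated, balance says that the newly bound node is the head of exactly one box. Thus $\mathrm{at}(\Gamma)$ is defined. The step carries out the sum over $x_w$, so it preserves the value. It deletes only boxes with bound heads, so it preserves balance at the other summed vertices. The loop stops exactly when the expression is reduced.

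For the running time, store numerator and denominator atoms in two lists, with repetitions. Initially they contain $O(|V|(|V|+|\vec E|))$ boxes and attachments, and this number never increases. Products, deletion of barren nodes and splitting take linear time.

Every denominator atom comes from the initial list, so it has at most one node and one box of each type. Such an atom is determined by the types of its boxes and of its bound nodes. Cancellation therefore requires only comparing these lists of types, which radix sorting does in linear time. There are at most $|V|$ iterations. ■

## Appendix C. Proofs of Claims in Section 4

We expand expressions around the uniform distribution. A denominator then produces arbitrarily many copies of an atom. This lets us recognize the summed variables as the bound nodes with many boxes.

A *perturbation* is a family of real functions $\theta_t$ on $\mathcal X_{\mathbf{fa}(t)\setminus C}$, for $t\in V$, such that $\sum_{x_t}\theta_t=0$ whenever $t\in R$. For small $\varepsilon$, the tables
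$$p_t=(1+\varepsilon\theta_t)/|\mathcal X_t|$$
belong to some $P_\varepsilon\in\mathcal P(\vec G)$. For $t\in C$, this prescribes only the entries at the fixed value of $X_t$.

Define $\langle\Gamma\rangle(x)$ in the same way as $[\Gamma](x)$, but with $\theta_t$ in place of $p_t$ and averages in place of sums. It is multiplicative, and it vanishes if $\Gamma$ has a barren node.

Let $\mathcal S$ be the real formal power series ring with one indeterminate $z_\gamma$ for each nonempty connected diagram $\gamma$ without barren nodes. Its monomials $z_\Gamma$ correspond to all diagrams without barren nodes. Put $z_\Gamma=0$ if $\Gamma$ has a barren node. The degree of $z_\Gamma$ is the number $|\Gamma|$ of boxes, and there are finitely many monomials of each degree. The rule $z_\Gamma\mapsto\varepsilon^{|\Gamma|}\langle\Gamma\rangle(x)$ defines a ring homomorphism $\sigma\mapsto\langle\sigma\rangle(x)$ from $\mathcal S$ to $\mathbb R[[\varepsilon]]$.

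For an atom $f$ and a set $T$ of its boxes, let $f|T$ consist of these boxes and their nodes. Define
$$\hat f=\sum_Tz_{f|T}=1+z_f+g_f.\tag{3}$$
Here $g_f$ has no constant term and is a polynomial in indeterminates of degree less than $|f|$. Expanding the product of the tables shows that, under $P_\varepsilon$, the value $[f]$ is a positive constant times $\langle\hat f\rangle$.

Let $\beta_W$ be the linear map on $\mathcal S$ that makes all free nodes with types in $W$ bound. It corresponds to averaging over $x_W$. For $\Psi=(W,m)$, put
$$\hat\Psi=\beta_W\Big(\prod_f\hat f^{\,m(f)}\Big).$$
This series has constant term $1$. As Taylor series in $\varepsilon$,
$$\log[\Psi](x)=\kappa_\Psi+\langle\log\hat\Psi\rangle(x),\tag{4}$$
where $\kappa_\Psi$ does not depend on $x$ or $\varepsilon$.

We need two lemmas.

**Lemma 13** *Suppose that $\sigma\in\mathcal S$ has a nonzero coefficient at $z_\Gamma$ and that $a$ is free in $\Gamma$. If every variable in $R$ has at least $2^{|\Gamma|}+1$ states, then $\langle\sigma\rangle(x)$ depends on $x_a$ for some perturbation.*

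**Proof.** For $u\in R$, let $E_u$ be the set of boxes of $\Gamma$ attached to a node of type $u$. Name two states of $X_u$ as $0$ and $1$. We choose functions $\phi_{e,u}:\mathcal X_u\to\mathbb R$, for $e\in E_u$, with two properties.

(i) $\phi_{e,u}(0)=0$. Also $\phi_{e,u}(1)=1$ if $e$ is attached to the free node of type $u$, and $\phi_{e,u}(1)=0$ otherwise.

(ii) For nonempty $I\subseteq E_u$, the average of $\prod_{e\in I}\phi_{e,u}$ is $1$ if $I$ is the set of boxes at a bound node of type $u$. Otherwise it is $0$.

To achieve (ii), reserve a further state $s_I$ for every nonempty $I$. Put $\phi_{e,u}(s_I)=0$ for $e\notin I$, and let all functions vanish on unused states. The state $s_I$ affects only the averages indexed by subsets of $I$. Taking the sets $I$ in order of decreasing size, we can choose the values at $s_I$ to give the required average for $I$.

For real numbers $\lambda_e$, define
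$$\theta_t=\sum_{e\text{ of type }t}\lambda_e\prod_{u\in\mathbf{fa}(t)\setminus C}\phi_{e,u}(x_u).$$
Since $\Gamma$ has no barren node, (ii) gives $\phi_{e,t}$ average zero for every box $e$ of type $t\in R$. So $\theta$ is a perturbation.

Let $\Gamma'$ have $|\Gamma|$ boxes, and set every coordinate of $x$ to $1$. The coefficient of $\prod_e\lambda_e$ in $\langle\Gamma'\rangle(x)$ is a sum over type-preserving bijections from the boxes of $\Gamma'$ to those of $\Gamma$. By (i) and (ii), a bijection contributes $1$ if both of the following hold, and $0$ otherwise:

- it maps the boxes at each bound node onto the boxes at a bound node of the same type;
- it maps the boxes at each free node into the boxes at the free node of the same type.

In each diagram, the nodes of type $u$ partition the boxes that have such a node. Bijectivity therefore turns the last "into" into "onto". So the coefficient counts the isomorphisms from $\Gamma'$ to $\Gamma$.

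Now change $x_a$ to $0$. If $a$ is free in $\Gamma'$, the coefficient vanishes by (i). Otherwise it is unchanged, and it is zero because $\Gamma'\ne\Gamma$. Thus the coefficient of $\varepsilon^{|\Gamma|}\prod_e\lambda_e$ in $\langle\sigma\rangle(x)$ is nonzero for $x_a=1$ and zero for $x_a=0$. Some choice of the $\lambda_e$ then separates the two values. ■

**Lemma 14** *Let $f_1,\dots,f_r$ be distinct atoms, let $d\geq1$, and let*
$$\tau=\sum_{m\in\mathcal M}c_m\prod_{i=1}^r\hat f_i^{\,m_i},$$
*where $\mathcal M\subset\mathbb Z^r$ is finite and nonempty and every $c_m\neq0$. There are $m\in\mathcal M$ and a monomial $\prod_iz_{f_i}^{k_i}$ with nonzero coefficient in $\tau$ such that $k_i=m_i$ when $m_i\ge0$, and $k_i>d$ when $m_i<0$.*

**Proof.** Order the atoms by nondecreasing size, write $z_i=z_{f_i}$, and set all other indeterminates to zero. By (3), $\hat f_i=1+z_i+g_i$, where $g_i$ is a polynomial in $z_1,\dots,z_{i-1}$ without constant term.

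We use induction on $r$, the case $r=0$ being trivial. Group the terms as $\tau=\sum_e\hat f_r^{\,e}\tau_e$. Let $e^*$ be the largest negative exponent that occurs, or the largest exponent if none is negative. The induction hypothesis applied to $\tau_{e^*}$ gives a suitable monomial $\mu$ in $z_1,\dots,z_{r-1}$, with coefficient $c\ne0$.

The coefficient of $\mu$ in $\tau$, regarded as a series in $z_r$, is
$$L(z_r)=\sum_e\sum_{j\ge0}\binom ej(1+z_r)^{e-j}\,\mathrm{coef}_\mu(g_r^j\tau_e).$$
The sum is finite because $g_r$ has no constant term. So $L$ is a Laurent polynomial in $1+z_r$.

Its coefficient at $(1+z_r)^{e^*}$ is $c$. Indeed, any other contribution has $e=e^*+j>e^*$. By the choice of $e^*$, this forces $e^*<0\le e$. Then $j>e$ and $\binom ej=0$.

If $e^*<0$, then $L$ has a pole at $-1$, so it has a nonzero Taylor coefficient of some order $k_r>d$. If $e^*\ge0$, then $L$ is a polynomial of degree exactly $e^*$, and we take $k_r=e^*$. ■

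### C.1 Proof of Theorem 8

**Proof.** Remove the blocks common to the two normal forms, and call the remaining sets $\mathcal B_1$ and $\mathcal B_2$. They are not both empty. Put
$$\sigma=\sum_{\Psi\in\mathcal B_1}\log\hat\Psi-\sum_{\Psi\in\mathcal B_2}\log\hat\Psi.$$
We claim that $\sigma$ has a nonzero coefficient at some indeterminate $z_\gamma$ in which a vertex of $A$ is free. Since $\hat\Psi$ has constant term $1$, an indeterminate has the same coefficient in $\log\hat\Psi$ as in $\hat\Psi$.

*Case 1: all remaining blocks have empty summed sets.* Then $\sigma=\sum_fn_f\log\hat f$, where the integers $n_f$ are not all zero and each $f$ has a free vertex in $A$. Choose a largest $f$ with $n_f\ne0$. By (3), the coefficient of $z_f$ in $\sigma$ is $n_f$.

*Case 2: some remaining block has a nonempty summed set.* Let $W$ be such a set of maximum size. Each $\mathcal B_i$ has at most one block with summed set $W$. If both have one, their exponent functions differ. Let $\tau$ be the signed sum of the one or two corresponding products $\prod_f\hat f^{\,m(f)}$. Let $d$ be the largest number of boxes of an atom in any remaining block.

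Lemma 14 gives one of these blocks, say $(W,m)$, and a monomial $z_\Gamma$ with nonzero coefficient in $\tau$. The components of $\Gamma$ are copies of exactly the atoms with $m(f)\ne0$. Each atom with $m(f)<0$ occurs more than $d$ times.

Let $\gamma$ be obtained from $\Gamma$ by binding the free nodes with types in $W$. Since $(W,m)$ is a block of a normal form, $\gamma$ is connected and has a free vertex in $A$. Since the block is reduced, every newly bound node is attached to more than $d$ boxes. In particular, $\gamma$ has no barren node. Its other bound nodes are attached to at most $d$ boxes.

Suppose that a monomial $z_{\Gamma'}$ in the product of a remaining block $(W',m')$ satisfies $\beta_{W'}(z_{\Gamma'})=z_\gamma$. Each component of $\Gamma'$ is part of an atom, so each bound node of $\Gamma'$ has at most $d$ boxes. The bound nodes of $\gamma$ with more than $d$ boxes must therefore have been bound by $\beta_{W'}$. Hence $W\subseteq W'$, and maximality gives $W'=W$. As $\beta_W$ binds at most one node of each type, it bound exactly those nodes. Freeing them shows that $\Gamma'=\Gamma$.

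The coefficient of $z_\gamma$ in $\sigma$ thus equals that of $z_\Gamma$ in $\tau$, which is nonzero. This proves the claim.

Take $q_0=2^{|\gamma|}+1$. Blocks outside the normal forms do not depend on $x_A$. By Lemma 13 and (4), for some $P_\varepsilon$ the ratio $[\Phi_1]/[\Phi_2]$ differs at two points that differ only in a coordinate in $A$. This difference is a nonzero rational function of the tables, so it is nonzero almost everywhere. ■

### C.2 Proof of Theorem 9

**Proof.** Two positive functions have the same normalization over $x_A$ if and only if their ratio does not depend on $x_A$. By Proposition 7, equal normal forms therefore give equal answers. By Theorem 8, different normal forms give different answers for almost every $P$ on all sufficiently large state spaces.

The atoms of $\mathrm{NF}_{\rm true}$ have at most one node and one box of each type. So the comparison in (a) can be made as in Appendix B, within the same time bound. ■

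## Appendix D. Proofs of Claims in Section 5

Throughout, $\vec H=\vec G_R$, and we call a query exact if $\vec G_R$ is exact for it. Put $\rho_Z=P_{\vec H}(x_Z)/P^C(x_Z)$. Then $(A\mid B)$ is exact if and only if $\rho_{A\cup B}$ never depends on $x_A$. A query with an empty target is exact. For $y\notin R_0$, the fitted table $P^C(x_y\mid x_{\mathbf{pa}(y)})$ equals $p_y$, because $y$ has no descendant in $C$.

**Lemma 15** *Let $(A\mid B)$ be exact, let $v\in A\cup B$, and put $T=\mathbf{pa}(v)\setminus B$. Suppose that $v\notin R_0$ or that $v$ has no proper descendant in $A\cup B$. If $v\in B$, suppose also that $T$ meets $A$ or is d-connected to $A$ given $B\cup C$. Then $(A\cup T\mid B)$ is exact.*

**Proof.** Fix $P$ and $x_B$. Define a linear map on functions $g$ of $x_T$ by
$$(\Lambda g)(x_A)=\sum_{x_{T\setminus A}}P^C(x_{A\cup T}\mid x_B)\,g(x_T).$$
Define $\Lambda'$ in the same way from $P_{\vec H}$. We must show that $\Lambda'=\Lambda$.

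Given $g$ with values in $(0,1)$, enlarge $X_v$ to $(X_v,\xi)$. The bit $\xi$ equals $1$ with probability $g(x_T)$ given all other variables, and the children of $v$ ignore it. This is again a positive BN on $\vec G$.

The fitted table of $v$ is multiplied by the conditional probability of $\xi$. Among the other fitted tables, only those of children of $v$ could change. If $v\notin R_0$, they equal the true tables and do not change. If $v$ has no proper descendant in $A\cup B$, they do not affect the marginal on $A\cup B$.

If $v\in A$, exactness at $\xi=1$ now gives $\Lambda'g=\Lambda g$ on an open set of $g$. Hence $\Lambda'=\Lambda$.

If $v\in B$, exactness gives that $\Lambda'g$ and $\Lambda g$ are linearly dependent. This is a polynomial condition, so it holds for all $g$. Write $\Lambda'g=\lambda(g)\Lambda g$ when $\Lambda g\ne0$. If $\Lambda g$ and $\Lambda g'$ are independent, linearity gives $\lambda(g)=\lambda(g+g')=\lambda(g')$. So if $\Lambda$ has rank at least two, $\lambda$ is constant. Taking $g\equiv1$ shows that this constant is $1$.

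The matrix of $\Lambda$ is the joint table of $X_A$ and $X_T$ given $x_B,x_C$. If $T$ meets $A$, its rank is at least two. Otherwise Meek's theorem, after relabeling states, gives a $P$ for which the rank is at least two at the given $x_B,x_C$. This then holds for a dense set of $P$, and continuity finishes the proof. ■

**Lemma 16** *The query $(A\mid B)$ is exact if and only if $(A_0\cap K\mid\partial K)$ is exact for every component $K$ of $U-B$ that meets $A_0$.*

**Proof.** Put $Z=A\cup B\cup\bigcup_{y\in Y}\mathbf{fa}(y)$ and $A^*=Z\cap\Omega$. We first show that exactness of $(A\mid B)$ implies exactness of $(A^*\mid B)$. The converse follows by marginalization.

Take the vertices $y\in Y$ whose families meet $\Omega$, in reverse topological order, and add $\mathbf{pa}(y)\setminus B$ to the target. Families are cliques of $M$, so the target stays in $\Omega$, and $M$ does not change. Lemma 15 applies at each step:

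- If $y\notin A\cup B$, then $y\in\Omega$ and $y$ has a child in $Y$. So $y$ has already been added to the target.
- If $y\in B$, then $\mathbf{pa}(y)\setminus B$ meets $\Omega$. So it meets the target or is d-connected to it given $B\cup C$.

The final target is $A^*$.

The marginals of $P^C$ and $P_{\vec H}$ on $Y\cup R_0$ both factorize over cliques of $M$. Under both, $X_{A^*}$ is independent of $X_{Z\setminus(A^*\cup B)}$ given $X_B$. Hence $(A^*\mid B)$ is exact if and only if $\rho_Z$ never depends on $x_{A^*}$.

Let $Z_0=Z\cap R_0$. Each of the two marginals on $Z$ is its marginal on $Z_0$ times $\prod_{y\in Y}p_y$. Thus $\rho_Z=\rho_{Z_0}$. The condition now says that $\rho_{Z_0}$ does not depend on $x_{A_0\cap K}$ for any of the components $K$.

Each such $K$ lies in $\Omega$, so $Z_0\cap K=A_0\cap K$. Also $\partial K\subseteq B\cap R_0\subseteq Z_0$. Both marginals on $R_0$ factorize over cliques of $U$. Therefore conditioning $X_{A_0\cap K}$ on the rest of $X_{Z_0}$ is the same as conditioning it on $X_{\partial K}$, under both distributions. The lemma follows. ■

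### D.1 Proof of Theorem 11

**Proof.** By Lemma 16, it suffices to treat one component $K$. We maintain the invariant that $Z\subseteq K\cup\partial K$ and that $Z$ contains every vertex of $\partial K$ preceding its last vertex. This holds initially.

For the current $Z$, write $A=Z\cap K\ne\emptyset$ and $B=Z\cap\partial K$. Let $v$ be its last vertex, and put $S=\mathbf{pa}(v)$ and $Z'=(Z\cup S)\setminus\{v\}$. We show that $(A\mid B)$ is exact if and only if the test at $v$ passes and $(Z'\cap K\mid Z'\cap\partial K)$ is exact. The theorem then follows by induction on the position of $v$.

*Suppose that the test passes.* Then $\mathbf{fa}(v)$ meets $K$. This is clear if $v\in K$. Otherwise a path runs from $v$ through $K$ to $A$, and $S$ must meet it. Since $\mathbf{fa}(v)$ is a clique of $U$, it lies in $K\cup\partial K$. So the invariant is preserved, and $S\setminus B\subseteq K$.

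Under both $P^C$ and $P_{\vec H}$, the conditional distribution of $X_v$ given $X_{Z'}$ is $P^C(x_v\mid x_S)$. For $P^C$ this follows from the separation, and for $P_{\vec H}$ from the fact that $v$ is last. Hence
$$\rho_{Z\cup S}=\rho_{Z'}.\tag{5}$$
If the new query is exact, (5) is a function of $x_B$ alone, so $(A\mid B)$ is exact.

*Conversely, suppose that $(A\mid B)$ is exact.* We proceed in three steps.

First, $\mathbf{fa}(v)$ meets $K$. By the invariant, each family of a vertex in $\mathbf{An}(Z)$ that meets $K$ lies in $K\cup B$. So only the fitted tables of these families enter $P_{\vec H}(x_A\mid x_B)$. If $\mathbf{fa}(v)$ missed $K$, none of them would contain $v$, and the answer would not depend on $x_v$. But then $v\in\partial K$ is d-connected to $A$ given $(B\setminus\{v\})\cup C$. The true answer would depend on $x_v$ for some $P$, a contradiction.

Second, it follows that $S\setminus B\subseteq K$, and that this set is nonempty if $v\in B$. Since $K$ is connected, Lemma 15 shows that $(A^+\mid B)$ is exact, where $A^+=A\cup(S\setminus B)$. Put $Z^+=A^+\cup B=Z\cup S$.

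Third, the test passes. If it failed, some component $J$ of $U-\mathbf{fa}(v)$ would be adjacent to $v$ and contain a vertex $y\in Z$. Let $f$ be the atom of $\mathrm{at}(\mathbf{fa}(v))$ whose bound nodes are $J$. Its free vertices form the set $\partial J\subseteq\mathbf{fa}(v)\subseteq Z^+$, which contains $v$.

Some vertex of $A^+$ is free in $f$. This is clear if $v\in A$. Otherwise follow a path from $y$ to $S\cap K$ whose vertices after $y$ all lie in $K$. Its first vertex outside $J$ belongs to $\partial J\cap K\subseteq A^+$.

The marginal $P_{\vec H}(x_{Z^+})$ is the value of the balanced expression
$$\Big(\mathbf{An}(Z)\setminus Z^+,\ \sum_{u\in\mathbf{An}(Z)}\big\{\mathrm{at}(\mathbf{fa}(u))-\mathrm{at}(\mathbf{pa}(u))\big\}\Big).$$
None of these parent sets contains $v$, so $f$ has a positive exponent. No summed vertex is free in $f$, so Algorithm 1 never decreases this exponent. Hence $f$ appears in the normal form relative to $A^+$. But $f$ has a bound node of type $y\in Z^+$, and no atom of $\mathrm{at}(Z^+)$ has one. By Theorem 8, $(A^+\mid B)$ is not exact, a contradiction.

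So the test passes and (5) holds. Its left side is a function of $x_B$, and its right side does not involve $x_v$. Thus $\rho_{Z'}$ is a function of $x_{B\setminus\{v\}}$, and the new query is exact. ■

### D.2 Proof of Corollary 12

**Proof.** The sweep starts from $Z=\{v\}$ with $\partial K=\emptyset$. Put $v_0=v$, and let $v_{i+1}$ be the last parent of $v_i$ as long as one exists. Parent sets are cliques of $U$. So when $Z=\mathbf{pa}(v_i)$, the test passes exactly if $\mathbf{pa}(v_i)\subseteq\mathbf{fa}(v_{i+1})$, and the next set is then $\mathbf{pa}(v_{i+1})$.

If $v$ is covered, all these inclusions hold. Conversely, suppose that they hold. An accepting sweep visits every ancestor of $v$, so every ancestor is some $v_i$. The last $v_i$ has no parents, and backward induction along the inclusions shows that every $\mathbf{pa}(v_i)$ is complete. ■
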